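# The Second-Order Cost of Single-Message Shuffling for Private Vector Mean Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much accuracy single-message shuffling loses to the central Gaussian mechanism when estimating a mean over the unit ball of $\mathbb R^d$. At the privacy level where the Gaussian mechanism has normalized error $d\sigma^2$, Takagi and Liew showed that the optimal excess error of unbiased shuffle protocols lies between $0$ and $O(d\sigma^{4/3})$. We prove that it lies between $(d-1)/2$ and $3d$ for every $\sigma\ge1$. As $\sigma\to\infty$, it converges to $c_d=(d-1)(3d+2)/(d+2)$ if and only if $d\le7$. For $d\ge8$ its limit points lie in $[\frac{61}{63}c_d,\,c_d)$, and for $d=1$ it is asymptotic to $\sigma^{-2}$. The upper bound comes from an explicit randomizer that sends a random direction with a biased sign. The lower bounds also cover biased analyzers and randomizers that depend on the number of users.

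## 1 Introduction

In the shuffle model of differential privacy (DP) [3, 5, 9], users randomize their own data and an intermediary hides who sent which report. The resulting accuracy can come close to that of a trusted curator. This paper measures the remaining gap for vector mean estimation with one message per user.

Our starting point is the work of Takagi and Liew [17]. They calibrate the privacy parameters $(\varepsilon_n,\delta_n)$ so that the central Gaussian mechanism has mean squared error (MSE) $d\sigma^2/n$. Let $\mathsf{Err}^\star_{\rm DP}$ be the best limit of $n\cdot\mathrm{MSE}$ among unbiased protocols with a fixed local randomizer. Their main theorem states that

$$
d\sigma^2\ \le\ \mathsf{Err}^\star_{\rm DP}\ \le\ d\sigma^2\bigl(1+O(\sigma^{-2/3})\bigr).\tag{1}
$$

They ask whether the rate $\sigma^{-2/3}$ can be improved, and whether biased estimation can do better, perhaps even better than the Gaussian mechanism. Moreover, (1) does not decide whether shuffling loses anything at all.

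We answer these three questions. The relative excess is $\Theta(\sigma^{-2})$, uniformly in $d\ge2$, and it is $(1+o(1))\sigma^{-4}$ for $d=1$. We find the coefficient exactly for $d\le7$, and within a factor $63/61$ in every higher dimension. Allowing bias does not change the optimum.

### 1.1 Related Work and Contributions

**Lower bounds.** At constant $\varepsilon$, the optimal order of the single-message error was found by Balle et al. [3] for scalars and by Asi et al. [2] for vectors. In the high privacy regime, the best bound we know of is the left side of (1), which follows from the Hammersley–Chapman–Robbins inequality. Shvets treats arbitrary estimators in two other problems: binary counting at fixed $(\varepsilon,\delta)$ [13], and frequency estimation under a pairwise $\chi^2$ budget [14].

**Upper bounds.** Chen et al. [4] reach the central error up to constant factors. The blanket-mixed Gaussian mechanism of [17] reaches the leading constant, with excess error about $\frac32d\sigma^{4/3}$. Assuming a conjecture of Chua et al. [6], the same paper obtains excess about $\frac92d$ from plain Gaussian noise. Our bound is unconditional and is below $3d$ for every $\sigma$.

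**Privacy analysis.** The shuffle indices of [16] build on the privacy blanket [3] and on the lower bound from constant datasets of Su et al. [15]. For binary inputs and $\varepsilon=\Theta(n^{-1/2})$, Shvets [12] identifies the Fisher constant of a neighboring pair and shows that it is largest at constant datasets. We need a related fact for a continuum of inputs and prove it as a tool (Lemma 3.3).

**Contributions.**

- We prove that, for $d\ge2$ and $\sigma\ge1$, every single-message protocol has excess error of order at least $d$.
- We construct a mechanism of matching order, which is optimal to second order exactly when $d\le7$.
- We show that bias and $n$-dependent randomizers leave the optimum unchanged for all $d$ and $\sigma$.

## 2 Preliminaries

### 2.1 Notations

Let $\mathcal X$ be the unit Euclidean ball of $\mathbb R^d$, and let $\mathcal X_\perp=\mathcal X\cup\{\perp\}$. Put

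$$
\kappa=\frac{3d}{d+2},\qquad c_d=d\kappa-1=\frac{(d-1)(3d+2)}{d+2}.
$$

For $U$ uniform on $\mathbb S^{d-1}$ and a unit vector $v$, write $Z_v=\sqrt d\,\langle v,U\rangle$. Then $\mathbb EZ_v^2=1$, $\mathbb EZ_v^4=\kappa$, and $\mathbb E[Z_v^2Z_w^2]=\frac\kappa3(1+2\langle v,w\rangle^2)$.

A $\chi^2_1$ variable is distributed as $Z_v^2$ times an independent variable of mean one. By Jensen's inequality, $\mathbb E\phi(Z_v^2)\le\mathbb E\phi(\chi^2_1)$ for convex $\phi$. In particular, each moment of $Z_v$ is bounded uniformly in $d$.

### 2.2 Single-message Shuffling and Differential Privacy

A local randomizer is a Markov kernel $\mathcal R$ from $\mathcal X_\perp$ to a message space. Users draw $Y_i\sim\mathcal R_{x_i}$ independently, and an analyzer $\mathcal A_n$ sees only the multiset of messages. The error is

$$
\mathsf{Err}_n(\mathcal R,\mathcal A_n)=\sup_{x_{1:n}\in\mathcal X^n}\mathbb E\Bigl\|\mathcal A_n-\frac1n\sum_ix_i\Bigr\|^2 .
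$$

As in [17], we use zero-out adjacency: two datasets in $\mathcal X_\perp^n$ are neighbors if one arises from the other by replacing an entry with $\perp$. The privacy profile $\delta_{\mathcal S\circ\mathcal R^n}(\varepsilon)$ is the supremum of $\int(dP-e^\varepsilon dQ)_+$ over the laws $P,Q$ of the multiset on ordered pairs of neighbors. The protocol is $(\varepsilon,\delta)$-DP if this is at most $\delta$.

### 2.3 Shuffle Index

We use the ternary $\chi^2$ divergence [18],

$$
T(P,Q\,\|\,W)=\int\frac{(dP-dQ)^2}{dW},
$$

which is jointly convex in its three arguments. Define $\chi(\mathcal R)$ by

$$
\chi(\mathcal R)^{-2}=\sup_{x\in\mathcal X,\ z\in\mathcal X_\perp}T(\mathcal R_x,\mathcal R_\perp\,\|\,\mathcal R_z).
$$

This is the upper shuffle index of [16, 17], except that $z=\perp$ is also allowed.

Call $\mathcal R$ *tame* if the densities $d\mathcal R_x/d\mathcal R_\perp$ exist, lie in $[1/C,C]$ for some $C$, and form a totally bounded set in the supremum norm. A tame randomizer satisfies pure local DP, and $\mathcal R_\perp$ is a blanket distribution for it in the sense of [17, Definition 2.1]. It therefore belongs to the regular class $\mathfrak R$ used there.

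## 3 Second-Order Optimization for Mean Estimation

We first state the main theorem. We then reduce it to a problem about one user and give lower bounds for that problem. Section 4 supplies the upper bounds.

### 3.1 Main Result

**Definition 3.1 ($\sigma$-regime).** A sequence $(\varepsilon_n,\delta_n)$ is in the *$\sigma$-regime* if

$$
\varepsilon_n\to0,\qquad n\varepsilon_n^2\to\infty,\qquad \log(\sqrt n\,\delta_n)=-(1+o(1))\,\sigma^2n\varepsilon_n^2/2 .
$$

This contains the $\sigma$-high privacy regime of [17]. That regime further requires $n\varepsilon_n^2=O(\log n)$ and $\sqrt n\,\delta_n\sim(\sqrt{2\pi}\sigma^3n\varepsilon_n^2)^{-1}e^{-\sigma^2n\varepsilon_n^2/2}$.

**Problem formulation.** We compare three optimal values, with $d$ and $\sigma$ fixed as $n\to\infty$.

- $\mathsf{Err}^\star_{\rm DP}$ is the value studied in [17]. It is the infimum of $\limsup_n n\,\mathsf{Err}_n(\mathcal R,\mathcal A_n)$ over a fixed $\mathcal R\in\mathfrak R$ and analyzers $\mathcal A_n$, subject to unbiasedness and $(\varepsilon_n,\delta_n)$-DP for large $n$.
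- $\mathsf{Err}^\star_{\rm all}$ is the infimum of $\liminf_n n\,\mathsf{Err}_n(\mathcal R^{(n)},\mathcal A_n)$ over all sequences of protocols that are $(\varepsilon_n,\delta_n)$-DP for large $n$. Neither regularity nor unbiasedness is required.
- $V_d(\sigma)$ is the infimum of $\mathsf{Err}_1(\mathcal R,\widehat x)$ over tame $\mathcal R$ with $\chi(\mathcal R)\ge\sigma$ and estimators $\widehat x$ that are unbiased on $\mathcal X$.

**Theorem 3.2 (Second-order cost of shuffling).** Let $d\ge1$ and $\sigma>0$. In the $\sigma$-regime,

$$
\mathsf{Err}^\star_{\rm all}=\mathsf{Err}^\star_{\rm DP}=V_d(\sigma).
$$

The excess $\mathcal E_d(\sigma)=V_d(\sigma)-d\sigma^2$ has the following properties.

**(a)** For all $d$ and $\sigma$,

$$
(d-1)\Bigl(1-\frac1{2\sigma^4}\Bigr)_+\ \le\ \mathcal E_d(\sigma)\ \le\ c_d+\min\Bigl\{1,\frac{\kappa}{\sigma^2}\Bigr\}\ <\ 3d .
$$

**(b)** There is an absolute constant $C$ such that, for $\sigma\ge1$,

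$$
\mathcal E_d(\sigma)\ \ge\ \begin{cases}c_d-Cd\,\sigma^{-2/3},& d\le7,\\[2pt] \frac{61}{63}\,c_d-Cd\,\sigma^{-2/3},& d\ge8.\end{cases}
$$

Hence $\mathcal E_d(\sigma)\to c_d$ as $\sigma\to\infty$ when $d\le7$.

**(c)** As $\sigma\to\infty$, $\mathcal E_1(\sigma)=(1+o(1))\,\sigma^{-2}$.

**(d)** For every $d\ge8$, $\limsup_{\sigma\to\infty}\mathcal E_d(\sigma)<c_d$.

The equality of the three values follows from Lemmas 3.3 and 3.4, since $\mathsf{Err}^\star_{\rm all}\le\mathsf{Err}^\star_{\rm DP}$ by definition. Parts (a)–(c) combine Propositions 3.5–3.7 with Theorem 4.1. Part (d) is Proposition 4.2.

### 3.2 Reduction to a Single-User Problem

**Lemma 3.3.** In the $\sigma$-regime, a tame randomizer with $\chi(\mathcal R)>\sigma$ is $(\varepsilon_n,\delta_n)$-DP after shuffling for all large $n$. Consequently $\mathsf{Err}^\star_{\rm DP}\le V_d(\sigma)$.

**Lemma 3.4.** In the $\sigma$-regime, $V_d(\sigma)\le\mathsf{Err}^\star_{\rm all}$.

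The proofs are in Appendices A.1 and A.2. Lemma 3.4 extends the reduction of unbiased protocols to additive ones by Asi, Feldman and Talwar [1]. We remove unbiasedness by integrating by parts against a smooth prior, as in the van Trees inequality [11].

### 3.3 Lower Bounds

The constraint $\chi(\mathcal R)\ge\sigma$ is a family of inequalities. They are indexed by the protected input $x$ and the input $z$ of the other users. Averaging over independent uniform unit vectors $x$ and $z$ already gives the right order.

**Proposition 3.5.** For all $d$ and $\sigma$, $\mathcal E_d(\sigma)\ge(d-1)\bigl(1-\frac1{2\sigma^4}\bigr)_+$.

The sharp constant comes from another average, with weight $\frac14$ on $z=x$ and weight $\frac34$ on $z=-x$. For $d\ge8$ we mix in a small multiple of the first average.

**Proposition 3.6.** Let $\alpha=0$ for $d\le7$ and $\alpha=\frac1{20}$ for $d\ge8$. There is an absolute constant $C$ such that, for $\sigma\ge1$,

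$$
\mathcal E_d(\sigma)\ \ge\ \frac{c_d+\alpha(d-1)}{1+\alpha}-Cd\,\sigma^{-2/3}.
$$

Since $d-1\ge c_d/3$, this gives Theorem 3.2(b). When $d=1$ we have $c_1=0$, and the excess comes from having to control the variance at the center of the ball as well.

**Proposition 3.7.** As $\sigma\to\infty$, $\mathcal E_1(\sigma)\ge(1-o(1))\sigma^{-2}$.

These propositions are proved in Appendices A.3–A.5.

## 4 Soft-Sign Mechanism

### 4.1 Mechanism

The hemisphere randomizer of Duchi, Jordan and Wainwright [8] reweights a uniform direction by the sign of its inner product with the input. We use a smooth function in place of the sign. We also add a null message, a device that appears in [13, 14]. Here its probability depends on the norm of the input, which equalizes the variance over the ball.

For $\lambda>0$, put

$$
h_v(U)=\frac{\lambda Z_v}{\sqrt{1+\lambda^2Z_v^2}},\qquad J=\frac{(\mathbb E[h_vZ_v])^2}{d}.
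$$

**Algorithm 1 (Soft-sign mechanism).** The parameters are $\lambda>0$ and $p\in\{0,\ J/(1+J)\}$.

1. On input $\perp$, send $0$ with probability $p$, and a uniform unit vector otherwise.
2. On input $x=av$, with $a\in[0,1]$ and $\|v\|=1$, set $s_a=1-p(1-a^2)$. Send $0$ with probability $1-(1-p)s_a$.
3. If $0$ was not sent, draw $U$ uniformly from the sphere. Send $U$ with probability $\frac12\bigl(1+a\,h_v(U)/s_a\bigr)$, and $-U$ otherwise.

**Unbiased estimator.** By symmetry, $\mathbb E[h_v(U)U]=\sqrt J\,v$. Hence $\widehat x(Y)=Y/((1-p)\sqrt J)$ is unbiased. The analyzer averages these estimates.

### 4.2 Analysis and Parameter Optimization

**Theorem 4.1.** The soft-sign mechanism is tame, its error is $\mathsf{Err}_1=1/J$, and its index satisfies $\chi^2\ge1/((1-p)\lambda^2)$. For every $\sigma>0$, the parameters can be chosen so that $\chi\ge\sigma$ and

$$
\mathsf{Err}_1\le d\sigma^2+c_d+\min\{1,\kappa/\sigma^2\}.
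$$

The proof is in Appendix A.6. By Lemma 3.3, the mechanism tuned to any $\sigma'>\sigma$ is private in the $\sigma$-regime for large $n$.

### 4.3 Rare Informative Messages when $d\ge8$

From dimension eight on, it helps to send, very rarely, a direction that is almost parallel or antiparallel to the input. Such a message is expensive for privacy when the other users hold inputs far from $\pm x$, but those constraints have slack. Rare extra messages also improve on randomized response in the Poisson regime of [13].

**Proposition 4.2.** For every $d\ge8$, $\limsup_{\sigma\to\infty}\mathcal E_d(\sigma)<c_d$.

The construction is in Appendix A.7.

## 5 Discussion

**On bias.** Theorem 3.2 shows that biased protocols cannot beat the central Gaussian mechanism in this regime. For $d\ge2$ and $\sigma\ge1$ they cannot match it either.

**On the scope.** As in [17], all users run the same randomizer with private coins, adjacency is zero-out, and $n$ tends to infinity first. We do not give a finite-$n$ privacy accountant.

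## 6 Conclusion

The relative cost of single-message shuffling over the central Gaussian mechanism has order $\sigma^{-2}$ for vectors and $\sigma^{-4}$ for scalars. We determined its coefficient for $d\le7$. For $d\ge8$ we confined the limit points of the excess to $[\frac{61}{63}c_d,c_d)$. The existence and exact value of the limit in those dimensions remain open.

## A Missing Proofs

Appendices A.3–A.5 share their notation. Elsewhere, auxiliary symbols are local to each subsection.

### A.1 Lemma 3.3

We use a mixture decomposition in the style of [3, 10], and the representation of the likelihood ratio as a conditional expectation (see [12]).

Let $r_x=d\mathcal R_x/d\mathcal R_\perp$ and $\chi=\chi(\mathcal R)$. Fix $\sigma_1\in(\sigma,\chi)$, and choose $\eta\in(0,1/3)$ with $(1+\eta)^2\sigma_1^2\le(1-3\eta)\chi^2$. The constants $c,C>0$ below depend only on $\mathcal R$ and $\eta$.

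**Step 1: Grouping the unchanged users.** By tameness, there are $z_1,\dots,z_K\in\mathcal X_\perp$ such that every $\mathcal R_z$ dominates $(1-\eta)\mathcal R_{z_k}$ for some $k$. So each unchanged user may toss a coin, sample from her $\mathcal R_{z_k}$ with probability $1-\eta$, and sample from a leftover law otherwise. By joint convexity of the hockey-stick divergence, we may condition on these coins.

Let $G_k$ be the set of users who sample from $\mathcal R_{z_k}$. Keep only the indices $k$ with $|G_k|\ge\eta n/K$. For large $n$, the kept groups have total size $N\ge(1-3\eta)n$, except with probability $e^{-cn}$. Assume that this holds.

**Step 2: The likelihood ratio.** Let user $0$ be the one whose input changes. Let $P$ and $Q$ be the laws of the multiset $M$ when she holds $x$ and $\perp$, respectively. All expectations are taken with her input equal to $\perp$. Then $dP/dQ-1=\mathbb E[r_x(Y_0)-1\mid M]$.

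Let $\mathcal F_k$ be generated by the multiset $\{Y_i:i\in G_k\cup\{0\}\}$ and by all remaining messages. Given $\mathcal F_k$, the message $Y_0$ is drawn from that multiset with weights proportional to $1/r_{z_k}$. Put $\ell_k=(r_x-1)/r_{z_k}$. Then $\mathbb E[r_x(Y_0)-1\mid\mathcal F_k]=A_k/B_k$, where

$$
A_k=\frac1{|G_k|}\sum_{i\in G_k\cup\{0\}}\ell_k(Y_i),\qquad B_k=\frac1{|G_k|}\sum_{i\in G_k\cup\{0\}}\frac1{r_{z_k}(Y_i)}.
$$

Since $M$ is measurable with respect to each $\mathcal F_k$,

$$
\frac{dP}{dQ}-1=\mathbb E[W\mid M],\qquad W=\sum_k\frac{|G_k|}N\,\frac{A_k}{B_k},\qquad |W|\le C.
$$

By Jensen's inequality, both directed hockey-stick divergences are at most $e^{\varepsilon_n}\mathbb E(|W|-\varepsilon')_+$, where $\varepsilon'=1-e^{-\varepsilon_n}$.

**Step 3: Concentration.** Under $\mathcal R_{z_k}$, the function $1/r_{z_k}$ has mean one. By Hoeffding's inequality, $|1/B_k-1|\le\eta$ for all kept $k$, except with probability $Ce^{-cn}$. On this event,

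$$
|W|\le\frac Cn+\max_{\omega\in\{1-\eta,1+\eta\}^K}|S_\omega|,\qquad S_\omega=\frac1N\sum_k\omega_k\sum_{i\in G_k}\ell_k(Y_i).
$$

Each $S_\omega$ is a sum of independent centered terms bounded by $C/n$. Its variance is at most $(1+\eta)^2/(N\chi^2)\le1/(n\sigma_1^2)$.

Take $t=\sigma_1^2n\varepsilon'$. Since $t/n\to0$, Bernstein's bound gives $\mathbb Ee^{\pm tS_\omega}\le\exp\bigl((1+o(1))t^2/(2n\sigma_1^2)\bigr)$. Using $u_+\le e^{tu}/t$, we obtain, uniformly over neighboring datasets,

$$
\delta_{\mathcal S\circ\mathcal R^n}(\varepsilon_n)\le\frac Ct\exp\bigl(-(1-o(1))\sigma_1^2n\varepsilon_n^2/2\bigr)+Ce^{-cn}.
$$

For large $n$ this is at most $\delta_n$, because $t\ge\sqrt n$, $\sigma_1>\sigma$ and $\varepsilon_n\to0$.

**Step 4: The optimal value.** Let $(\mathcal R,\widehat x)$ be feasible for $V_d(\sigma)$. On every input, including $\perp$, replace the message by a new null symbol with probability $\zeta$. This keeps tameness and multiplies $\chi^2$ by $1/(1-\zeta)$, so the result is private for large $n$.

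Estimate $0$ on the null symbol and $\widehat x/(1-\zeta)$ elsewhere, and average over users. This is unbiased, and $n\,\mathsf{Err}_n\le(\mathsf{Err}_1(\mathcal R,\widehat x)+\zeta)/(1-\zeta)$. Let $\zeta\downarrow0$. ∎

### A.2 Lemma 3.4

Take private protocols with $n\,\mathsf{Err}_n\le V$ along a subsequence. By Jensen's inequality, we may assume that the analyzer is a deterministic symmetric function $A(Y_1,\dots,Y_n)$. Fix a small $\eta>0$ and a finite $\eta$-net $\mathcal N$ of $\mathcal X$. Constants in $O(\eta)$ depend only on $V$. Write $\mathbb E_x$ for expectation over $Y\sim\mathcal R^{(n)}_x$.

**Step 1: A nearly unbiased estimator for one user.** For a probability vector $\pi$ on $\mathcal N$, draw the inputs $X_i$ i.i.d. from $\pi$. Let $\mu_\pi=\mathbb E_\pi X_1$ and $b(\pi)=\mathbb E_\pi A-\mu_\pi$. Then $b$ is a polynomial in $\pi$, and $\|b(\pi)\|\le\sqrt{V/n}$. For $\pi$ of full support, define

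$$
g_\pi(y)=\mu_\pi+n\bigl(\mathbb E_\pi A(y,Y_2,\dots,Y_n)-\mathbb E_\pi A\bigr).
$$

Consider the centered error $A-\frac1n\sum_iX_i-b(\pi)$. Its conditional expectation given $(X_i,Y_i)$ is $(g_\pi(Y_i)-X_i)/n$. These $n$ projections are orthogonal, so Bessel's inequality gives

$$
\sum_{x\in\mathcal N}\pi_x\,\mathbb E_x\|g_\pi-x\|^2\le V.\tag{2}
$$

Let $\mathbf 1_x$ be the point mass at $x$. Differentiating $\mathbb E_\pi A$ in the direction $\mathbf 1_x-\pi$ gives

$$
\mathbb E_xg_\pi=x+Db(\pi)[\mathbf 1_x-\pi].\tag{3}
$$

Let $\xi$ have a fixed smooth density with compact support in the relative interior of the simplex. Given any probability vector $\pi^0$, put $\pi=(1-\eta)\pi^0+\eta\xi$ and $g=\mathbb E_\xi g_\pi$.

Integrating (3) by parts in $\xi$ bounds the bias of $g$ on $\mathcal N$ by $C_{\mathcal N,\eta}\sqrt{V/n}$, uniformly in $\pi^0$. For large $n$ this is at most $\eta$. Since $\pi\ge(1-\eta)\pi^0$, (2) and Jensen's inequality give $\sum_x\pi^0_x\,\mathbb E_x\|g-x\|^2\le V/(1-\eta)$.

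The estimators with finite risk and bias at most $\eta$ on $\mathcal N$ form a convex set, and each risk is convex on it. As $\pi^0$ was arbitrary, the separation theorem in $\mathbb R^{\mathcal N}$ yields one such estimator $g_n$ with $\max_{x\in\mathcal N}\mathbb E_x\|g_n-x\|^2\le V+O(\eta)$. Set $g_n=0$ wherever it is undefined.

**Step 2: A limit on a finite alphabet.** Post-process each message as follows. Apply $g_n$, project onto the ball of radius $1/\eta$, and round to a fixed finite $\eta$-net $\mathcal Y_0$ of that ball. Then, with probability $\eta^3$, replace the result by a uniform element of $\mathcal Y_0$.

The projection moves $g_n$ by at most $\eta\|g_n\|^2$ and does not increase its distance to any $x\in\mathcal X$. So the output has bias $O(\eta)$ and risk at most $V+O(\eta)$ on $\mathcal N$.

Let $P^{(n)}_x$, for $x\in\mathcal N\cup\{\perp\}$, be the output laws. All their entries are at least $\eta^3/|\mathcal Y_0|$. Along a further subsequence they converge to laws $P_x$ with the same bias and risk bounds.

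**Step 3: The limit obeys the index constraint.** Fix $x\in\mathcal N$ and $z\in\mathcal N\cup\{\perp\}$, and suppose that $v=T(P_x,P_\perp\|P_z)>0$. Post-processing each message commutes with shuffling. Comparing $(x,z,\dots,z)$ with $(\perp,z,\dots,z)$, as in [15, 16], therefore gives

$$
\delta_n\ge\frac1n\,\mathbb E\Bigl(\sum_{i=1}^n\ell_n(Y_i)\Bigr)_+,\qquad \ell_n=\frac{P_x^{(n)}-e^{\varepsilon_n}P_\perp^{(n)}}{P_z^{(n)}},\qquad Y_i\overset{\rm iid}\sim P_z^{(n)}.
$$

The summands are uniformly bounded. They have mean $1-e^{\varepsilon_n}$ and variance tending to $v$. Their centered sum $S_n$ thus satisfies $(n\varepsilon_n^2)^{-1}\log\mathbb Ee^{t\varepsilon_nS_n}\to vt^2/2$ for every real $t$. By the Gärtner–Ellis theorem [7, Theorem 2.3.6], this convergence implies, for each $u>1$,

$$
\log\Pr(S_n>un\varepsilon_n)=-(1+o(1))\,n\varepsilon_n^2u^2/(2v).
$$

On this event $\sum_i\ell_n(Y_i)\ge\sqrt n$ for large $n$. Hence $\sqrt n\,\delta_n\ge\Pr(S_n>un\varepsilon_n)$. Definition 3.1 gives $\sigma^2\le u^2/v$, and letting $u\downarrow1$ gives $v\le\sigma^{-2}$.

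**Step 4: Extension to the ball.** Let $m_x$ be the mean of $P_x$. Every point of $\mathcal X$ is within $\eta_1=O(\eta)$ of some $m_x$.

For $w\in\mathcal X$, put $w'=(1-2\eta_1)w$. For each unit vector $u$, some $m_x$ is within $\eta_1$ of $w'+2\eta_1u$. That point satisfies $\langle u,m_x-w'\rangle>0$ and $\|m_x-w'\|\le3\eta_1$. By separation, $w'$ is a convex combination of points $m_x$ within distance $3\eta_1$ of it.

Let $\mathcal R_w$ be the corresponding mixture of the $P_x$, with weights chosen measurably. Set $\mathcal R_\perp=P_\perp$ and $\widehat x(y)=y/(1-2\eta_1)$. This pair is tame and unbiased, and its error is at most $V+O(\eta)$. Step 3 and joint convexity give $\chi(\mathcal R)\ge\sigma$. Let $\eta\downarrow0$. ∎

### A.3 Proposition 3.5

Let $(\mathcal R,\widehat x)$ be feasible for $V_d(\sigma)$, with finite error $V$. Put $\tau=\sigma^{-2}$.

**Step 1: The first-order bound.** This is the argument of [17]. For a basis vector $e_j$, unbiasedness and the Cauchy–Schwarz and triangle inequalities give

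$$
2=\int\widehat x_j\,d(\mathcal R_{e_j}-\mathcal R_{-e_j})\le\sqrt{\mathrm{Var}_{\mathcal R_0}(\widehat x_j)}\cdot\frac2\sigma .
$$

Summing the variances gives $V\ge d\sigma^2$.

**Step 2: Posterior notation.** Let $\mathsf E$ denote the average over a uniform unit vector $x$, and let $\bar{\mathcal R}=\mathsf E\mathcal R_x$. From here through Appendix A.5, $\int$ denotes integration over $y\sim\bar{\mathcal R}$. For each fixed $y$, define

$$
r(x)=\frac{d\mathcal R_x}{d\bar{\mathcal R}}(y),\qquad m=\frac{d\mathcal R_\perp}{d\bar{\mathcal R}}(y),\qquad\beta=\mathsf E[x\,r(x)],\qquad\rho=d\|\beta\|^2 .
$$

Let $Z=\sqrt d\,\langle x,\beta/\|\beta\|\rangle$, using an arbitrary direction if $\beta=0$. Then $r>0$, $m>0$, $\mathsf Er=1$ and $\mathsf E[rZ]=\sqrt\rho$.

Put $I=\int\rho$. Unbiasedness gives $\int\langle\beta,\widehat x\rangle=1$ and $\int\|\widehat x\|^2\le V+1$. By Cauchy–Schwarz,

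$$
V\ge d/I-1.\tag{4}
$$

Let $s$ and $u$ be the even and odd parts of $r$. Put $g=s-m$, $L=\sqrt\rho\,Z$, and

$$
\Gamma^2=\mathsf Eg^2+\mathsf E(u-L)^2=\mathsf E(r-m)^2-\rho .
$$

The two averages described in Section 3.3 are

$$
G=\mathsf E(r-m)^2\cdot\mathsf E\frac1r,\qquad F=\mathsf E\Bigl[(r(x)-m)^2\Bigl(\frac1{4r(x)}+\frac3{4r(-x)}\Bigr)\Bigr].
$$

Since $\chi(\mathcal R)\ge\sigma$,

$$
\int G\le\tau,\qquad\int F\le\tau.\tag{5}
$$

**Step 3: A bound on $G$.** Let $\omega=\sqrt{\kappa-1}<\sqrt2$. We have $\mathsf E[rZ^2]=1+\mathsf E[g(Z^2-1)]\le1+\omega\Gamma$. Hence

$$
0<\mathsf E[r(Z-\sqrt\rho)^2]\le D:=1+\omega\Gamma-\rho .
$$

Since $\mathsf E[(r-1)(Z-\sqrt\rho)]=\sqrt\rho$, Cauchy–Schwarz gives $\mathsf E[1/r]-1=\mathsf E[(r-1)^2/r]\ge\rho/D$. Therefore

$$
H:=G-\rho\ \ge\ \Gamma^2+\frac{\rho^2}{D}\ \ge\ \Gamma^2+\frac{\rho^2}{1+\sqrt2\,\Gamma}.\tag{6}
$$

Now use $\rho^2/D\ge2\tau\rho-\tau^2D$ and $\Gamma^2-\tau^2\omega\Gamma\ge-\omega^2\tau^4/4$. They give

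$$
G\ge(1+\tau)^2\rho-\tau^2-\omega^2\tau^4/4 .
$$

Integrating and using (5),

$$
\frac1I\ge\frac{(1+\tau)^2}{\tau(1+\tau)+\omega^2\tau^4/4}\ge\sigma^2+1-\frac{\omega^2}{4\sigma^4}.
$$

As $d\omega^2\le2(d-1)$, (4) and Step 1 prove the claim. ∎

### A.4 Proposition 3.6

Put $h=u/s$, $a=h^2<1$, $k=g/s<1$ and $q=1+k+k^2$. The integrand of $F$ equals $s(k+h)^2(1+h/2)/(1-h^2)$. Averaging over $\pm x$ gives

$$
F=\mathsf E[sf],\qquad f=\frac{k^2+(1+k)a}{1-a}=k^2+\frac{qa}{1-a}.\tag{7}
$$

We will use the identities $s(1-k)=m$ and $1/q=1-k+k^3/q$. All constants in this subsection are absolute.

**Step 1: A bound for every message.** We show that

$$
F-\rho+\alpha H\ge0.\tag{8}
$$

Define $\theta\ge0$ by $\rho=\theta(1+\theta)$. We claim the pointwise inequality

$$
\Psi:=f-2\sqrt\rho\,hZ+\rho+\theta(1-k)(Z^2-1)\ \ge\ -\frac\theta3\,k_+(Z^2-7)_+ .\tag{9}
$$

For any $c>0$ we have $2\sqrt\rho\,hZ\le\theta Z^2/c+c(1+\theta)a$. Thus

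$$
\Psi\ge f-ca+\theta^2+\theta\bigl[k-ca+(1-k-1/c)Z^2\bigr].
$$

*Case $k\le0$.* Take $c=1$. The coefficient of $Z^2$ is then nonnegative, and $f-a=(k^2+ka+a^2)/(1-a)$. So

$$
\Psi\ge k^2+ka+a^2-\tfrac14(k-a)^2=\tfrac34(k+a)^2\ge0 .
$$

*Case $0<k<1$.* Take $c=q$ and put $w=qa$. Then $f-qa=k^2+w^2/(q-w)$. Since $k^2/q\le1/3$, we have $k^3Z^2/q\le\frac73k+\frac k3(Z^2-7)_+$. Hence

$$
\Psi+\frac\theta3k(Z^2-7)_+\ \ge\ k^2+\frac{w^2}{q-w}+\theta^2-\theta\Bigl(w+\frac{4k}3\Bigr).
$$

Minimizing over $\theta$, it suffices to prove

$$
\Xi:=4k^2+\frac{4w^2}{q-w}-\Bigl(w+\frac{4k}3\Bigr)^2\ge0 .
$$

If $q-w\le\frac{20}9$, then $\Xi\ge\frac{20}9k^2-\frac83kw+\frac45w^2=\frac4{45}(5k-3w)^2$. Otherwise $w<q-\frac{20}9\le2k-\frac{11}9\le\frac79k$. Using $q-w\le3$, we then get $\Xi\ge\frac{20}9k^2-\frac83kw\ge\frac4{27}k^2$. This proves (9).

Multiply (9) by $s$ and apply $\mathsf E$. The last term of $\Psi$ contributes $\theta m\,\mathsf E(Z^2-1)=0$. Also $\mathsf E[shZ]=\sqrt\rho$ and $\mathsf Es=1$. Therefore

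$$
F-\rho\ge-\frac\theta3\,\mathsf E\bigl[g_+(Z^2-7)_+\bigr].
$$

For $d\le7$ the right side vanishes, because $Z^2\le d$. This gives (8).

For $d\ge8$, comparison with the $\chi_1^2$ law gives

$$
\mathsf E(Z^2-7)_+^2\le\int_7^\infty(t-7)^2\frac{e^{-t/2}}{\sqrt{14\pi}}\,dt=\frac{16e^{-7/2}}{\sqrt{14\pi}}<0.27^2 .
$$

So $F-\rho\ge-0.09\,\theta\Gamma$, and it remains to show that $H\ge1.8\,\theta\Gamma$. If $\Gamma\ge2\theta$, this follows from $H\ge\Gamma^2$. Otherwise $1+\sqrt2\,\Gamma\le1+3\theta\le\frac98(1+\theta)^2$, and (6) gives $H\ge\Gamma^2+\frac89\theta^2\ge1.8\,\theta\Gamma$. This completes the proof of (8).

**Step 2: A sharper bound for weakly informative messages.** Let $\bar g=\mathsf Eg=1-m$, so that $|\bar g|\le\Gamma$. We show that, when $\rho\le1$,

$$
F-\rho+\alpha H\ge Q(\bar g,\rho)-C\Gamma\rho^{3/2},\qquad Q(\bar g,\rho):=\tfrac12\bar g^2+\bar g\rho+(\kappa+\alpha)\rho^2 .\tag{10}
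$$

By (7), $f\ge k^2+qh^2+qh^4$.

For the first two terms, use $qh^2\ge2hL-L^2/q$ and the identity for $1/q$. Also $k^3L^2/q\le\frac12k^2+\frac12|k|L^4$. This is trivial for $k\le0$, and for $0<k<1$ it follows from $k^3/q\le k^2$ and $L^2\le(1+L^4)/2$. Hence

$$
\mathsf E[s(k^2+qh^2)]\ \ge\ \tfrac12\mathsf E[sk^2]+2\rho-m\rho-\tfrac12\mathsf E[|g|L^4]\ \ge\ \tfrac12\bar g^2+\rho+\bar g\rho-C\Gamma\rho^2 .
$$

For the third term, Young's inequality gives $qh^4\ge4hL^3-3q^{-1/3}L^4$. We have $q^{-1/3}\le1+|k|$. Indeed $q\ge1$ unless $-1<k<0$, and in that range $q^{-1/3}\le1/q\le1-k$. So $sq^{-1/3}\le s+|g|\le1+|\bar g|+2|g|$, and

$$
\mathsf E[sqh^4]\ \ge\ 4\mathsf E[uL^3]-3\mathsf EL^4-C\Gamma\rho^2\ \ge\ \kappa\rho^2-C\Gamma\rho^{3/2}.
$$

The last step uses $\mathsf E(u-L)^2\le\Gamma^2$. Finally, (6) gives $H\ge\rho^2-\sqrt2\,\Gamma\rho^2$. Adding the three estimates, the last with weight $\alpha$, proves (10).

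**Step 3: Integration over messages.** Put $\Delta=\tau-I$. By (5), $\Delta\ge\int H\ge0$ and $\Delta\ge\int(F-\rho)$. In particular $I\le\tau\le1$. Let $\kappa'=(\kappa+\alpha)/(1+\alpha)\le3$. We claim that

$$
\Delta\ge\kappa'I^2-CI^{7/3}.\tag{11}
$$

We may assume $\Delta\le3I^2$. Treating $\Gamma\le1$ and $\Gamma>1$ separately in (6) gives $H\ge\min\{\rho^2/3,\rho\}$.

Let $S=\{y:\rho\le I^{2/3}\}$. Off $S$ we have $H\ge I^{2/3}\rho/3$. Therefore

$$
\int_{S^c}\rho\le9I^{4/3},\qquad\bar{\mathcal R}(S^c)\le9I^{2/3},\qquad\int_{S^c}|\bar g|\le\sqrt{\Delta\,\bar{\mathcal R}(S^c)}=O(I^{4/3}).
$$

Since $\int\bar g=0$, it follows that $\int_S\bar g=O(I^{4/3})$ and $\int_S\rho=I+O(I^{4/3})$. On $S$ we have $\Gamma\rho\le\sqrt3\,H$, so $\int_S\Gamma\rho^{3/2}=O(I^{7/3})$.

Apply (8) off $S$ and (10) on $S$. The quadratic form $Q$ is positive semidefinite, so Jensen's inequality gives

$$
(1+\alpha)\Delta\ \ge\ Q\Bigl(\int_S\bar g,\int_S\rho\Bigr)-O(I^{7/3})\ =\ (\kappa+\alpha)I^2-O(I^{7/3}).
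$$

This is (11).

With $\kappa''=(\kappa'-C\tau^{1/3})_+$, we now have $\tau\ge I(1+\kappa''I)$. Hence $\sigma^2\le1/I-\kappa''+9I$. By (4),

$$
V\ge d\sigma^2+d\kappa'-1-O(d\sigma^{-2/3}).
$$

Since $d\kappa'-1=(c_d+\alpha(d-1))/(1+\alpha)$, the proof is complete. ∎

### A.5 Proposition 3.7

Let $d=1$, and let $\|\cdot\|_2$ be the norm of $L^2(\bar{\mathcal R})$. We may assume $V\le\sigma^2+\tau$.

**Step 1: The inputs $\pm1$.** Here $r(\pm1)=1\pm\beta$, $\rho=\beta^2$, and $G=(\rho+(1-m)^2)/(1-\rho)$. Put $v=\|\rho-I\|_2^2$ and $\gamma=\|1-m\|_2$.

The function $\rho/(1-\rho)$ has second derivative at least $2$ on $[0,1)$. So (5) gives $\tau\ge I/(1-I)+v+\gamma^2$, and therefore

$$
1/I\ge\sigma^2+1+\sigma^4(v+\gamma^2).
$$

Write $\widehat x=\beta/I+\zeta$. Then $\int\beta\zeta=0$, so $V+1\ge\|\widehat x\|_2^2=1/I+\|\zeta\|_2^2$. Thus

$$
\tau\ \ge\ V-\sigma^2\ \ge\ \sigma^4(v+\gamma^2)+\|\zeta\|_2^2 .\tag{12}
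$$

In particular $v,\gamma^2\le\sigma^{-6}$, $\|\zeta\|_2\le1/\sigma$, and $\sigma^2+1\le1/I\le\sigma^2+1+\tau$.

**Step 2: The input $0$.** Let $r_0=d\mathcal R_0/d\bar{\mathcal R}$. By convexity of $T$, $\|r_0-m\|_2\le1/\sigma$. Hence $\|r_0-1\|_2\le(1+o(1))/\sigma$.

Let $B=\sigma^{4/3}$ and $\psi(t)=t^2-(|t|-B)_+^2$. Then $\psi(t)\le t^2$. Moreover $\psi$ is $2B$-Lipschitz in $t$ and $1$-Lipschitz as a function of $t^2$.

Note that $(\beta/I)^2-1/I=(\rho-I)/I^2$, and that $B^2\ge1/I$ for large $\sigma$. Consequently

$$
\|(|\widehat x|-B)_+\|_2\le\|\zeta\|_2+\frac{\sqrt v}{2BI^2}=o(1),
$$

which gives $\int\psi(\widehat x)\ge\sigma^2+1-o(1)$. The Lipschitz bounds give

$$
\|\psi(\widehat x)-\psi(I^{-1/2})\|_2\le2B\|\zeta\|_2+\sqrt v/I^2 .
$$

Since $\int(r_0-1)=0$, Cauchy–Schwarz now yields

$$
\sigma^2+\tau\ \ge\ \int\psi(\widehat x)\,r_0\ \ge\ \sigma^2+1-(1+o(1))\sigma^3\sqrt v-o(1).
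$$

Thus $v\ge(1-o(1))\sigma^{-6}$, and (12) proves the claim. All error terms depend only on $\sigma$. ∎

### A.6 Theorem 4.1

**Step 1: Elementary bounds.** Write $Z=Z_v$. By Cauchy–Schwarz and concavity, $J\le\mathbb Eh_v^2\le\lambda^2/(1+\lambda^2)$. Hence

$$
p<\tfrac12,\qquad p\le(1-2p)\lambda^2,\qquad s_a^2-a^2\ge(1-2p)(1-a^2)\ge0.\tag{13}
$$

Jensen's inequality under the law weighted by $Z^2$ gives

$$
\mathbb E[h_vZ]=\lambda\,\mathbb E\bigl[Z^2(1+\lambda^2Z^2)^{-1/2}\bigr]\ge\lambda(1+\kappa\lambda^2)^{-1/2}.
$$

Thus

$$
1/J\le d/\lambda^2+d\kappa .\tag{14}
$$

On the sphere, $\mathcal R_{av}$ has density $(1-p)(s_a+ah_v)$. Its mass at $0$ is $p+(1-p)p(1-a^2)$. Since $a\le s_a$ and $\sup|h_v|<1$, the densities relative to $\mathcal R_\perp$ are bounded above and away from zero. They depend continuously on the input in the supremum norm, so the mechanism is tame.

The risk at $av$ is $s_a/((1-p)J)-a^2$. For $p=0$ its maximum is $1/J$. For $p=J/(1+J)$ it equals $1/J$ for every $a$.

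**Step 2: The index.** Let $x=av$ and $z=bw$, with $v,w$ unit vectors. Write $s=s_b$ and $A=1-a^2$, and put $\Omega=s/(s^2-b^2h_w^2)$.

The variables $h_v^2$ and $h_w^2$ have the same law, and $\Omega$ is nondecreasing in $h_w^2$. The rearrangement inequality, followed by Jensen's inequality, gives

$$
\mathbb E[\Omega h_v^2]\le\mathbb E[\Omega h_w^2]=\mathbb E\frac{s\lambda^2Z_w^2}{s^2+(s^2-b^2)\lambda^2Z_w^2}\le\frac{s\lambda^2}{s^2+(s^2-b^2)\lambda^2}\le\lambda^2 .
$$

The last step uses $(s^2-b^2)\lambda^2\ge p(1-b^2)=1-s$, from (13).

It follows that $|\mathbb E[\Omega h_vh_w]|\le\lambda^2$ and

$$
\mathbb E\Omega=\frac1s+\frac{b^2}{s^2}\,\mathbb E[\Omega h_w^2]\le\frac1{1-p}+\lambda^2 .
$$

Now $1/(s+bh_w)=\Omega\,(1-bh_w/s)$, odd functions of $U$ have mean zero, and $\mathcal R_z(\{0\})\ge p$. Therefore

$$
\begin{aligned}
\frac{T(\mathcal R_x,\mathcal R_\perp\|\mathcal R_z)}{1-p}&\le\mathbb E\frac{(ah_v-pA)^2}{s+bh_w}+p(1-p)A^2\\
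&\le a^2\lambda^2+2apA\lambda^2+A^2\Bigl[p\Bigl(1+\frac{p^2}{1-p}\Bigr)+p^2\lambda^2\Bigr].
\end{aligned}
$$

By (13), the bracket is at most $c\lambda^2$, where $c=1-2p+2p^2\ge\frac12$. Also

$$
2ap+cA\le c+p^2/c\le1-2p+4p^2\le1 .
$$

So the whole expression is at most $(a^2+A)\lambda^2=\lambda^2$. The case $z=\perp$ follows by convexity, because $\mathcal R_\perp=\frac12(\mathcal R_v+\mathcal R_{-v})$.

**Step 3: Choice of parameters.** With $p=0$ and $\lambda=1/\sigma$, (14) gives error at most $d\sigma^2+c_d+1$.

With $p=J/(1+J)$, choose $\lambda$ by continuity so that $(1+J)/\lambda^2=\sigma^2$. Then $\chi\ge\sigma$. Multiplying (14) by $1+J$ gives

$$
1/J\le d\sigma^2+c_d+d\kappa J .
$$

By Proposition 3.5, $1/J\ge d\sigma^2$. So the last term is at most $\kappa/\sigma^2$. ∎

### A.7 Proposition 4.2

Fix $d\ge8$.

**Step 1: An efficient rare message.** Let $\varphi$ be positive and continuous on $[-\sqrt d,\sqrt d]$ with $\mathbb E\varphi(Z_v)=1$, and let $m\in(0,1)$. For unit vectors with $\langle v,w\rangle=c$, put

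$$
\mathcal C(c)=\mathbb E\frac{(\varphi(Z_v)-m)^2}{\varphi(Z_w)},\qquad F_0=\frac{\mathcal C(1)+3\,\mathcal C(-1)}4,\qquad\sqrt{\rho_0}=\mathbb E[Z_v\varphi(Z_v)].
$$

The function $\mathcal C$ is continuous.

Take $\varphi(z)=s(z)(1+z/\sqrt{3d})$, with $s$ even and positive. As the law of $Z_v$ weighted by $s$ concentrates near $\pm\sqrt d$, we get $\rho_0\to d/3\ge8/3$. For fixed $s$, the calculation in (7) gives $\lim_{m\to0}F_0\le5/2$, because $k\to1$ and $a\le1/3$. So we can fix $\varphi$ and $m$ with $\rho_0>F_0$.

Put $b=(\mathcal C(1)-\mathcal C(-1))/(4(\kappa-1))$.

**Step 2: Unit inputs.** Fix a small $\eta>0$ and let $t\to0$. The message space consists of two copies of the sphere and a null symbol. The densities with respect to the uniform law are as follows.

| Input | First copy | Second copy |
|---|---|---|
| unit vector $v$ | $(1-t)\bigl(1+tZ_v+\eta bt^2(Z_v^2-1)\bigr)$ | $(1-t)\,\eta t^4\varphi(Z_v)$ |
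| $\perp$ | $1-t$ | $(1-t)\,\eta t^4m$ |

The null symbol receives the remaining mass, which is $t+O(t^4)$.

Let $K(c)=\frac\kappa3(1+2c^2)$. Expand the denominator on the first copy, and use $\mathbb E[Z_v(Z_v^2-1)Z_w]=c(\kappa-1)$. Uniformly in $c=\langle v,w\rangle$, this gives

$$
\frac{T(\mathcal R_v,\mathcal R_\perp\|\mathcal R_w)}{(1-t)t^2}=1+t^2\bigl\{K(c)+\eta\Lambda(c)+\eta^2b^2(\kappa-1)\bigr\}+O(t^3),
$$

where

$$
\Lambda(c)=\mathcal C(c)-b\bigl[K(c)-1+2c(\kappa-1)\bigr].
$$

By the choice of $b$, $\Lambda(1)=\Lambda(-1)=F_0$. The function $K$ attains its maximum $\kappa$ only at $\pm1$, and $\Lambda$ is continuous. So the maximum over $c$ of the expression in braces is $\kappa_\eta=\kappa+\eta F_0+o(\eta)$ as $\eta\to0$.

Put $N=(1-t)(t^2+\eta t^4\rho_0)$. Estimate $\sqrt d\,t\,U/N$ on the first copy, $\sqrt{d\rho_0}\,U/N$ on the second, and $0$ on the null symbol. Under $\mathcal R_v$ this has mean $v$ and second moment

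$$
M=\frac dN=\frac d{(1-t)t^2}-d\eta\rho_0+O(t).
$$

Under $\mathcal R_\perp$ it has mean $0$ and second moment at most $M$.

**Step 3: Interior inputs.** Let $\mathcal R_0$ send the null symbol with probability $2/M$ and sample from $\mathcal R_\perp$ otherwise. Set $\mathcal R_{av}=a\mathcal R_v+(1-a)\mathcal R_0$. This randomizer is tame, and the estimator is unbiased. The risk at $av$ is at most $M-2(1-a)-a^2\le M-1$.

By joint convexity, it suffices to bound $T$ when $x$ is a unit vector or $0$, and $z$ is a unit vector, $0$ or $\perp$. Step 2 covers two unit vectors. For $z\in\{0,\perp\}$ we have $\mathcal R_z\ge(1-2/M)\mathcal R_\perp$, so

$$
\frac{T(\mathcal R_v,\mathcal R_\perp\|\mathcal R_z)}{(1-t)t^2}\le1+\Bigl(\frac2d+O(\eta)\Bigr)t^2+O(t^3).
$$

For small $\eta$, the coefficient of $t^2$ here is less than $\kappa_\eta$. For $x=0$ and any of these $z$, we have $T(\mathcal R_0,\mathcal R_\perp\|\mathcal R_z)=O(M^{-2}/t)=O(t^3)$. Hence

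$$
\chi(\mathcal R)^2\ge\frac1{(1-t)t^2}-\kappa_\eta-O(t).
$$

For large $\sigma$, choose the small $t$ with $1/((1-t)t^2)=\sigma^2+\kappa_\eta+\eta^2$. Then $\chi(\mathcal R)\ge\sigma$, and

$$
\limsup_{\sigma\to\infty}\mathcal E_d(\sigma)\le c_d-d\eta(\rho_0-F_0)+o(\eta).
$$

The right side is less than $c_d$ when $\eta$ is small. ∎
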